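# Conditional Instrumental Sets for Causal Effect Identification without Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables (IVs) identify causal effects in linear models with latent confounders. Generalized instrumental sets use several instruments at once, each with its own conditioning set, and auxiliary variables let identified coefficients create further instruments. Whether such sets can be found in polynomial time has been an open problem. In this paper, we show that deciding whether one exists is NP-complete, and that the search is nevertheless unnecessary. We characterize all functions of the structural coefficients that can be derived by any finite sequence of conditional IV steps in an acyclic model, and we prove that conditioning adds nothing to this class. The characterization gives a deterministic $O(n^5)$ algorithm that finds exactly the derivable direct and total effects in a graph with $n$ nodes. In particular, it identifies every coefficient that can be identified by iterating generalized, auxiliary or quasi-instrumental sets, with no bound on the size of the sets or the degree of the graph.

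## 1 Introduction

A causal effect can be estimated from observational data only if the distribution of the data determines it. In a linear structural causal model, this means that the effect must be a function of the covariance matrix. When latent confounders are present, the most common way to find such a function is the instrumental variable (IV) method.

A standard IV often does not exist, and the method has been extended in three ways. An instrument may become valid after conditioning on other variables. Several instruments, each with its own conditioning set, may identify several coefficients together, and then they form a *generalized instrumental set* [Brito and Pearl, 2002]. Finally, identified effects may be subtracted from a variable to give an *auxiliary variable*, which can serve as a new instrument or outcome [Chen et al., 2016; 2017].

However, the combination is difficult to use, since one has to choose the target edges, the instruments and the conditioning sets together. Testing a *given* set of instruments is NP-hard [van der Zander and Liśkiewicz, 2016], and so is finding instruments that share *one* conditioning set [Kumor et al., 2019]. Neither result settles the general search problem. Indeed, for a single instrument, testing a given candidate is NP-hard while finding some instrument is easy [van der Zander et al., 2015]. Kumor et al. [2019, Table 1] list the search for generalized instrumental sets, with or without auxiliary variables, as open. They also name it as the obstacle to adding conditioning to their own criterion.

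Several polynomial-time algorithms cover sets of unconditional instruments, single conditional instruments, or both [Foygel et al., 2012; Kumor et al., 2019; 2020]. As far as we know, none has been shown to cover sets of conditional instruments. We compare them with our work in Section 5.

In this paper, we separate the task of finding an instrumental set from the task of identifying the effects that it would identify. Our contributions are the following.

- We prove that deciding whether an edge has a generalized instrumental set is NP-complete (Theorem 1).
- We define a general IV step that includes all three extensions, and we give a necessary and sufficient condition for an effect to be derivable by such steps. Every derivable effect is derivable without conditioning (Theorem 2).
- We give a deterministic polynomial-time algorithm that finds all derivable direct and total effects, and we show how to compute their values (Theorem 3).

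## 2 Background

### 2.1 Graphical Notation and Definitions

A mixed graph $\mathcal G$ on $V=\{1,\dots,n\}$ has directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$. We assume that it is acyclic and number the nodes so that $u\to v$ implies $u<v$. We write $Pa(v)$ for the parents of $v$ and $An(v)$ for its ancestors. A node counts as its own ancestor and descendant. Nodes joined by a bidirected edge are *spouses*, and $Sp[v]$ consists of $v$ and its spouses.

An interior node of a path is a *collider* if both of its edges on the path have arrowheads at it. A path is *open* given $W$ if no interior non-collider is in $W$ and every collider has a descendant in $W$. Two nodes are *d-separated* by $W$ if no path between them is open.

A *trek* from $z$ to $x$ is a path without colliders. It has the form $z\leftarrow\cdots\leftarrow t\to\cdots\to x$ or $z\leftarrow\cdots\leftarrow t\leftrightarrow t'\to\cdots\to x$, where the directed parts may have length zero. Its *left side* consists of the nodes from $t$ to $z$. Its *right side* consists of the nodes from $t$, respectively $t'$, to $x$.

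The linear model of $\mathcal G$ is
$$X_v=\sum_{p\in Pa(v)}\lambda_{pv}X_p+\varepsilon_v .$$
The errors have a positive definite covariance matrix $\Omega=(\omega_{uv})$ with $\omega_{uv}=0$ unless $u\in Sp[v]$. Let $\Lambda=(\lambda_{uv})$ and $T=(\mathrm{Id}-\Lambda)^{-1}$. The entry $\lambda_{uv}$ is a *direct effect*, the entry $T_{uv}$ is a *total effect*, and the observed covariance matrix is $\Sigma=T^\top\Omega T$.

We study generic identification, so we treat the free entries of $\Lambda$ and $\Omega$ as indeterminates. Let $K_0=\mathbb R(\Lambda)$ and $K=\mathbb R(\Lambda,\Omega)$ be the corresponding fields of rational functions. An *effect* is any $f\in K_0$. It is *generically identifiable* if $\Sigma$ determines its value for almost all parameter values. All spans and ranks are taken over $K$.

A *variable* is a vector $b\in K^n$, which stands for $\sum_v b_vX_v$. Thus $X_v$ is the $v$-th unit vector and $\varepsilon_v=X_v-\lambda_v$, where $\lambda_v$ is column $v$ of $\Lambda$. Every variable has the expansion $b=\sum_u\hat b_u\varepsilon_u$ with $\hat b=Tb$. We define its *support* and the covariance of two variables by
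$$\operatorname{supp}(b)=\{u:\hat b_u\ne0\},\qquad \langle a,b\rangle=a^\top\Sigma b=\hat a^\top\Omega\hat b .$$
We also put $E(Q)=\operatorname{span}\{\varepsilon_u:u\in Q\}$ and $P_v=\operatorname{span}\{X_p:p\in Pa(v)\}$. For a finite set $W$ of variables, the regression residual $\operatorname{res}(b\mid W)$ is the unique element of $b+\operatorname{span}W$ that is orthogonal to $W$.

### 2.2 Instrumental Sets

**Definition 1 (Generalized instrumental set).** Let $x_1,\dots,x_k$ be distinct parents of $y$. A generalized instrumental set for the edges $x_i\to y$ consists of triples $(z_i,W_i,\pi_i)$, $i=1,\dots,k$, such that:

1. neither $z_i$ nor any node of $W_i$ is a descendant of $y$, and $W_i$ d-separates $z_i$ from $y$ once the $k$ edges are deleted;
2. $\pi_i$ is a trek from $z_i$ to $x_i$ that contains no node of $W_i$;
3. the left sides of the treks are pairwise disjoint, and so are the right sides.

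Clause 3 is the formulation of Chen et al. [2017]. Brito and Pearl [2002] use an ordering condition on the paths instead, and our results hold for both versions.

When some coefficients are already known, a *quasi-instrumental set* [Chen et al., 2017] relaxes clause 1. The known edges into $y$ are deleted as well. The known edges into $z_i$ may also be deleted if $W_i$ contains no descendant of $z_i$, and $z_i$ may then be a descendant of $y$. *Auxiliary instrumental sets* are a special case.

Let $y^*$ and $z_i^*$ be $X_y$ and $X_{z_i}$ with the terms of the deleted known edges subtracted. All these methods solve the system
$$\langle a_i,y^*\rangle=\sum_{j=1}^k\lambda_{x_jy}\langle a_i,X_{x_j}\rangle,\qquad a_i=\operatorname{res}\big(z_i^*\mid\{X_w:w\in W_i\}\big).\tag{1}$$
The purpose of the trek conditions is to make this system nonsingular.

## 3 Finding All Effects Derivable from Conditional Instruments

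### 3.1 Problem Setting

We want a guarantee that does not depend on the details of one graphical criterion. We therefore allow arbitrary linear combinations as outcomes, regressors, instruments and conditioning variables, as long as their coefficients have already been derived.

Let $F$ be a field with $\mathbb R\subseteq F\subseteq K_0$, which represents the effects known so far. An *$F$-variable* is an element of $F^n$. An *$F$-instrument* is a residual $\operatorname{res}(b\mid W)$ in which $b$ and all members of $W$ are $F$-variables.

**Definition 2 (IV step).** An IV step over $F$ consists of $F$-variables $\xi_0,\xi_1,\dots,\xi_k$, $F$-instruments $a_1,\dots,a_m$ and effects $\beta_1,\dots,\beta_k\in K_0$ such that
$$\Big\langle a_i,\ \xi_0-\sum_{j=1}^k\beta_j\xi_j\Big\rangle=0\qquad(i=1,\dots,m).$$
The step *yields* $\beta_j$ if column $j$ of the $m\times k$ matrix $(\langle a_i,\xi_j\rangle)$ is not in the span of the other columns. The step is *unconditional* if every instrument has $W=\emptyset$.

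Each instrument may have its own conditioning set, and the system may determine only some of its unknowns.

**Definition 3 (Derivable effect).** Let $F_c$ be the smallest field between $\mathbb R$ and $K_0$ that contains everything yielded by IV steps over itself. Define $F_u$ in the same way with unconditional steps only. An effect is *derivable* if it lies in $F_c$.

These fields exist because the defining property is preserved under intersections. Clearly $F_u\subseteq F_c$.

**Lemma 1.** *Every derivable effect is a rational function of $\Sigma$. Every coefficient obtained by iterating generalized, auxiliary or quasi-instrumental sets is derivable.*

Our goal is to determine $F_c$ from $\mathcal G$. The proofs for this section are in Appendix B.

### 3.2 The Hardness of Finding an Instrumental Set

We first settle the complexity of the search problem.

**Theorem 1.** *Given $\mathcal G$ and an edge $x\to y$, it is NP-complete to decide whether some set of edges containing $x\to y$ has a generalized instrumental set. The same holds when the set of edges is prescribed.*

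When no coefficient is known, auxiliary and quasi-instrumental sets are generalized instrumental sets. Hence their existence problems, with the known edges as part of the input, are NP-complete too.

### 3.3 Representing Instruments in a Reduced Graph

Instead of choosing instruments, we attach one subspace of instruments to each node. Suppose that $I\cap Sp[v]=\emptyset$ and that the space $E(I)$ is known. All its members are orthogonal to $\varepsilon_v$, so they determine $\lambda_v$ up to the space
$$N_v(I)=\{d\in P_v:\langle\varepsilon_z,d\rangle=0\text{ for all }z\in I\}.$$
This is the kernel of $(\Omega T)_{I,Pa(v)}$. The nodes whose errors cannot yet be removed from $X_v$ form the set
$$R_v(I)=\bigcup_{d\in N_v(I)}\operatorname{supp}(d)\ \subseteq\ An(v)\setminus\{v\}.$$

**Definition 4 (Reduced graph).** Start with $I_v=\emptyset$ for all $v$, and repeat the following round until no $I_v$ changes.

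1. Let $\mathcal H$ be the directed graph with an edge $u\to v$ for each $u\in R_v(I_v)$.
2. For every $v$, set $I_v=\{z:An_{\mathcal H}(z)\cap Sp[v]=\emptyset\}$.

The final $\mathcal H$ is the *reduced graph* of $\mathcal G$.

Enlarging $I$ can only shrink $R_v(I)$. By induction, $\mathcal H$ only loses edges and the sets $I_v$ only grow, so there are at most $n^2$ rounds. Unless we refer to a particular round, $\mathcal H$, $I_v$, $N_v=N_v(I_v)$ and $R_v=R_v(I_v)$ denote the final objects.

A set $Q$ is *closed* if it is ancestral in $\mathcal H$, that is, if $R_v\subseteq Q$ for all $v\in Q$. By construction,
$$I_v\text{ is the largest closed set disjoint from }Sp[v].\tag{2}$$

**Lemma 2.** *For every closed set $Q$, the space $E(Q)$ has a basis of $F_u$-variables.*

The lemma concerns the span only. The individual errors in $E(Q)$ need not be identifiable.

### 3.4 The Property of a Conditional Instrument in the Reduced Graph

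We next show that the support of every available instrument is closed, whatever its conditioning set. For $d\in P_v$, let
$$D_{v,d}=\sum_{p\in Pa(v)}d_p\frac{\partial}{\partial\lambda_{pv}},$$
and define the field
$$F_*=\{f\in K_0: D_{v,d}f=0\text{ for all }v\in V\text{ and }d\in N_v\}.$$
It consists of the effects that are insensitive to the directions left undetermined by the sets $I_v$.

**Lemma 3.** *(i) The support of every $F_*$-variable is closed. (ii) If a closed set is partitioned into two parts with no bidirected edge between them, then both parts are closed.*

The next lemma takes the place of d-separation. It applies to arbitrary linear combinations, provided that their coefficients do not depend on $\Omega$.

**Lemma 4.** *Let $b$, $c$ and the members of $W$ be $K_0$-variables. Put $a=\operatorname{res}(b\mid W)$, $s=\operatorname{res}(c\mid W)$ and $A=\operatorname{supp}(b)\cup\bigcup_{w\in W}\operatorname{supp}(w)$.*

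*(i) No bidirected edge joins $\operatorname{supp}(a)$ to $A\setminus\operatorname{supp}(a)$.*

*(ii) If $\langle a,c\rangle=0$, then $\operatorname{supp}(a)\cap Sp[v]=\emptyset$ for every $v\in\operatorname{supp}(s)$.*

Together with (2), these lemmas put a valid instrument inside $E(I_v)$ for every error $\varepsilon_v$ that occurs in the residual of its equation. It therefore cannot supply new information.

**Lemma 5.** *Everything yielded by an IV step over $F_*$ lies in $F_*$.*

### 3.5 Determining the Derivable Effects

Lemma 5 bounds $F_c$ from above. Our main theorem says that unconditional steps attain the bound.

**Theorem 2.** *$F_c=F_u=F_*$. That is, the following are equivalent for every effect $f$:*

1. *$f$ is derivable;*
2. *$f$ is derivable by unconditional steps;*
3. *for every node $v$, the gradient $(\partial f/\partial\lambda_{pv})_{p\in Pa(v)}$ lies in the row space of $(\Omega T)_{I_v,Pa(v)}$.*

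Under a condition that is easy to check, the criterion is also necessary for identification by any method.

**Corollary 1.** *Suppose that any two distinct nodes $u,v$ that are not spouses satisfy $u\in I_v$ or $v\in I_u$. Then an effect is generically identifiable if and only if it is derivable.*

### 3.6 The Proposed Identification Algorithm

The reduced graph can be found without symbolic computation. Form a network from the directed part of $\mathcal G$ by adding, for each node $z$, a copy $z^L$ with an arc to every node of $Sp[z]$. Write $I^L=\{z^L:z\in I\}$. Let $\kappa(S,P)$ be the largest number of vertex-disjoint directed paths from $S$ to $P$ in this network.

**Lemma 6.** *For $I,P\subseteq V$, the rank of $(\Omega T)_{I,P}$ is $\kappa(I^L,P)$. After the row $T_{u,P}$ is appended, the rank is $\kappa(I^L\cup\{u\},P)$.*

This gives Algorithm 1.

> **Algorithm 1: Closure under IV steps (CLIV)**
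>
> **Input:** an acyclic mixed graph $\mathcal G$.
> **Output:** its derivable direct and total effects.
>
> 1. Set $I_v=\emptyset$ for all $v$.
> 2. Let $\mathcal H$ contain $u\to v$ exactly when $\kappa(I_v^L\cup\{u\},Pa(v))>\kappa(I_v^L,Pa(v))$.
> 3. Set $I_v=\{z:An_{\mathcal H}(z)\cap Sp[v]=\emptyset\}$ for all $v$. If some $I_v$ changed, go to Line 2.
> 4. Return each $\lambda_{pv}$ with $\kappa(I_v^L,Pa(v)\setminus\{p\})<\kappa(I_v^L,Pa(v))$.
> 5. Return each $T_{xy}$ such that $\mathcal H$ has no edge from $x$ to a node of $An_{\mathcal G}(y)$.

**Theorem 3.** *CLIV can be implemented in $O(n^5)$ time and returns exactly the derivable direct and total effects. Moreover, polynomially many arithmetic operations on $\Sigma$ produce a matrix $\Lambda'$ such that, for almost all parameter values, $f(\Lambda')=f(\Lambda)$ for every derivable polynomial $f$.*

By Lemma 1, CLIV thus identifies every coefficient that an exhaustive, iterated search for generalized, auxiliary or quasi-instrumental sets would identify.

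## 4 Examples

**Replacing a conditioning set.** Take the edges $w\to u\to z$, $w\to z$, $x\to y$, $u\leftrightarrow z$, $z\leftrightarrow x$, $x\leftrightarrow y$ and $w\leftrightarrow y$. Here $z$ is an instrument for $x\to y$ given $w$.

The first round gives $w\in I_u$, $I_z=\{w\}$ and $I_y=\emptyset$. In the second round, $R_u=\emptyset$ and $R_z=\{u\}$, so $\{u,z\}$ is closed and becomes $I_y$. The final reduced graph has the single edge $u\to z$. CLIV returns $\lambda_{wu}$, $\lambda_{xy}$ and the total effect $T_{wz}=\lambda_{wz}+\lambda_{wu}\lambda_{uz}$. It does not return $\lambda_{wz}$ or $\lambda_{uz}$, and Corollary 1 shows that they are not generically identifiable.

**Why Theorems 1 and 3 are compatible.** The graphs in the proof of Theorem 1 contain terminals $s_1,\dots,s_q$ and $t_1,\dots,t_q$. A generalized instrumental set needs disjoint paths that join each $s_i$ to its own $t_i$, because the conditioning sets block the other choices. The flows in CLIV accept any pairing of the terminals. An edge can therefore be derivable even though it has no generalized instrumental set.

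**An effect outside the class.** Take the directed edges $g\to q_1$, $g\to q_2$, $h\to t$ and $x\to y$. Make all pairs of nodes spouses except $\{q_i,t\}$ and $\{q_i,y\}$ for $i=1,2$. Then every $I_v$ is empty and $F_c=\mathbb R$.

However, up to scale there is exactly one combination of $X_g,X_{q_1},X_{q_2}$ that is orthogonal to $X_h$ and $X_t$, namely $\omega_{q_2h}\varepsilon_{q_1}-\omega_{q_1h}\varepsilon_{q_2}$. It is orthogonal to $\varepsilon_y$ but not to $X_x$, so it identifies $\lambda_{xy}$. Determinantal arguments of this kind [Weihs et al., 2018] are not covered by our theorem.

## 5 Related Work

Van der Zander et al. [2015] showed that an instrument with an ancestral conditioning set exists whenever a conditional instrument does. This is the earliest case we know in which ancestral sets bypass a hard search for conditioning sets. For sets of instruments, van der Zander and Liśkiewicz [2016] gave efficient algorithms for restricted cases, and the algorithm of Chen et al. [2017] is polynomial on graphs of bounded degree.

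The use of estimated errors as instruments goes back at least to Hausman and Taylor [1983]. Foygel et al. [2012] combined it with network flows in the half-trek criterion. Lemma 6 is a special case of the rank theory of Sullivant et al. [2010], and we include a proof for convenience. Lemma 3(ii) is an analogue of the decompositions of Tian [2005] and Drton and Weihs [2016]. Instrumental cutsets [Kumor et al., 2019] extract single coefficients from rank-deficient systems, as Line 4 of CLIV does.

The closest work is the ACID algorithm of Kumor et al. [2020]. It subtracts the partial effects of ancestral cutsets, handles total effects, and subsumes the earlier efficient methods, including single conditional auxiliary instruments. The idea that such subtraction can replace conditioning is theirs. CLIV is an algorithm of the same kind, and we do not claim that the two differ in the direct effects they identify. What is new is the completeness theorem, which covers the criteria that are NP-hard to search, and indeed every sequence of IV steps.

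Generic identifiability in general can be decided in polynomial space [Dörfler et al., 2024], and identifying formulas of bounded degree can be found in quasi-polynomial time [Hollering et al., 2026]. Our algorithm needs no bound on the degree of the formula, but it is limited to derivable effects.

## 6 Conclusion

We have shown that generalized instrumental sets are NP-hard to find, while everything they identify can be identified in polynomial time. A valid conditional instrument is supported on an ancestral set of the reduced graph, and the span of the errors on such a set can be recovered without conditioning. This gives an exact description of what conditional IV steps can derive in acyclic linear models. Our results do not address cyclic models, or whether a polynomial-time algorithm can also subsume the determinantal criteria.

# Appendix

## A Background

**Positivity.** The real parameter values with $\Omega$ positive definite form a nonempty open set. Finitely many nonzero elements of $K$ are therefore simultaneously defined and nonzero at some such value. Evaluating there shows that the Gram matrix $C$ of linearly independent variables is invertible over $K$, and that $rC^{-1}r^\top\neq0$ for every nonzero row vector $r$ over $K$. In particular, residuals are well defined.

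**Rational subspaces.** For a subfield $F\subseteq K$, a subspace of $K^n$ is *$F$-rational* if it has a basis in $F^n$. Equivalently, it is the solution set of linear equations over $F$. Intersections of $F$-rational subspaces are $F$-rational, and the reduced echelon basis of an $F$-rational subspace lies in $F^n$.

**Derivations.** A derivation of $K$ is an operator $\sum_i c_i\,\partial/\partial\theta_i$, where the $\theta_i$ are the parameters and $c_i\in K$. It acts on vectors and matrices entrywise. The commutator of two derivations is a derivation, and the common kernel of a family of derivations is a field.

For $D=D_{v,d}$, we have $D\lambda_v=d$ and $D\lambda_u=0$ for $u\ne v$. Since $DT=T(D\Lambda)T$, it follows that
$$D\varepsilon_v=-d,\qquad D\varepsilon_u=0\ \ (u\ne v),\qquad DT_{xy}=\hat d_x\,T_{vy}.\tag{3}$$

## B Finding All Effects Derivable from Conditional Instruments

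### B.1 Problem setting

**Proof of Lemma 1.** Let $\mathbb R(\Sigma)\subseteq K$ be the field generated by the entries of $\Sigma$, and let $F=K_0\cap\mathbb R(\Sigma)$. In an IV step over $F$, the instruments and all covariances $\langle a_i,\xi_j\rangle$ have entries in $\mathbb R(\Sigma)$. If the step yields $\beta_j$, then the $j$-th unit vector is a combination of the rows of the matrix, and the coefficients can be taken in $\mathbb R(\Sigma)$. The same combination of the $\langle a_i,\xi_0\rangle$ equals $\beta_j$. So $\beta_j\in F$, which proves $F_c\subseteq F$.

For the second claim, it suffices to show that (1) is an IV step over any field containing the known coefficients. Fix $i$, and let $\mathcal G'$ be the graph in which the d-separation of $z_i$ and $y$ is checked. Let $X'$ be the variables of the model on $\mathcal G'$ with the same errors and the same remaining coefficients.

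The altered equations are those of $y$ and possibly $z_i$, and $W_i$ contains no descendant of an altered node. Hence $X'_w=X_w$ for $w\in W_i$. Also, $\mathcal G'$ has no directed path from an altered node to the other member of $\{y,z_i\}$, since such a path would be open. The remaining parents of $y$ and $z_i$ are therefore unchanged, and
$$X'_{z_i}=z_i^*,\qquad X'_y=y^*-\sum_j\lambda_{x_jy}X_{x_j}.$$
In linear models with correlated errors, d-separation implies zero partial covariance [Spirtes et al., 1998]. Thus $\langle a_i,X'_y\rangle=0$, as Definition 2 requires. When (1) is nonsingular, the step yields all its unknowns. ∎

### B.2 The hardness of finding an instrumental set

**Proof of Theorem 1.** The triples can be checked in polynomial time, so both problems are in NP.

We reduce from the following problem. Given a directed acyclic graph $\Gamma$ with distinct terminals $s_1,t_1,\dots,s_q,t_q$, decide whether there are vertex-disjoint directed paths from each $s_i$ to $t_i$. It is NP-hard by a classical reduction from satisfiability (cf. Even et al. [1976]), which we recall. Each Boolean variable has a terminal pair joined by two parallel routes, one through a node for each positive occurrence and one through a node for each negative occurrence. Each clause has a terminal pair joined by a two-edge route through each of its occurrence nodes. Disjoint paths exist exactly when the variable paths, which pass through the false literals, can leave one occurrence in every clause free.

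*Construction.* The graph $\mathcal G$ consists of $\Gamma$, a node $y$, and the following nodes and edges.

- For each node $v$ of $\Gamma$, there is a node $v'$ with $v\leftrightarrow v'$.
- For each $i$, there are nodes $x_i,z_i,c_i$ with $t_i\to x_i$, $z_i\leftrightarrow s_i$, $c_i\to z_i$, $c_i\leftrightarrow y$, and $t_j\to c_i$ for all $j\ne i$.
- There are two more nodes $r,r'$. Let $P$ consist of $r'$, all $v'$ and all $x_i$. Each $p\in P$ has the edges $p\to y$, $p\leftrightarrow y$ and $p\leftrightarrow r$.

This graph is acyclic, and $Pa(y)=P$. The target edge is $r'\to y$. In the prescribed version, the targets are all edges from $P$ to $y$.

*From disjoint paths to an instrumental set.* Use $r$ with the trek $r\leftrightarrow r'$, and each node $v$ of $\Gamma$ with the trek $v\leftrightarrow v'$, all with empty conditioning sets. Use $z_i$ with $W_i=\{c_i\}\cup\{t_j:j\ne i\}$ and the trek $z_i\leftrightarrow s_i\to\cdots\to t_i\to x_i$ along the given path. Clauses 2 and 3 hold because the paths are disjoint.

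For clause 1, delete the directed edges into $y$ and consider a path from an instrument to $y$. If it ends with $p\leftrightarrow y$ for some $p\in P$, then $p$ is a childless collider outside the conditioning set and blocks it. Otherwise it ends with $z_j\leftarrow c_j\leftrightarrow y$ or with $t_l\to c_j\leftrightarrow y$, where $l\neq j$.

- If the instrument is $z_j$, these paths are blocked at the conditioned non-colliders $c_j$ and $t_l$, respectively.
- For any other instrument, neither $c_j$ nor $z_j$ is conditioned on. The paths are then blocked at the colliders $z_j$ and $c_j$, respectively.

*From an instrumental set to disjoint paths.* Suppose that a set of edges containing $r'\to y$ has a generalized instrumental set. No spouse of $y$ is an instrument, and the childless node $y$ is not an interior node of a trek. So the trek to $r'$ ends with $r\leftrightarrow r'$. Since all edges at $r$ are bidirected, this trek starts at $r$, and $r$ is an instrument.

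If some edge $p\to y$ were not a target, then one of $r\leftrightarrow p\to y$ and $r\leftrightarrow p\leftrightarrow y$ would be open. Hence all $|P|$ edges are targets. The instruments are distinct by clause 3. Apart from $y$, exactly $|P|$ nodes are not spouses of $y$, namely $r$, the nodes of $\Gamma$ and the $z_i$. Thus every $z_i$ is an instrument.

Let $W_i$ be the conditioning set of $z_i$. It contains $c_i$, because $z_i\leftarrow c_i\leftrightarrow y$ must be blocked. The trek of $z_i$ avoids $W_i$, so it has the form $z_i\leftrightarrow s_i\to\cdots\to t_j\to x_j$, with the part from $s_i$ to $t_j$ inside $\Gamma$. If $j\ne i$, the path
$$z_i\leftrightarrow s_i\to\cdots\to t_j\to c_i\leftrightarrow y$$
is open given $W_i$. Therefore $j=i$, and the disjoint right sides give the required paths in $\Gamma$.

*The original formulation.* Brito and Pearl [2002] extend each trek by its edge into $y$ and impose two conditions for $i<j$. The $j$-th instrument is not on the $i$-th path. At any common node other than $y$, both the remainder of the $i$-th path and the initial part of the $j$-th path point to that node. Such a node is only on the left side of the $i$-th trek and only on the right side of the $j$-th, so these conditions imply clause 3. The set constructed above satisfies them when the $z_i$ are listed last. Hence the reduction proves the theorem for both formulations. ∎

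### B.3 Representing instruments in a reduced graph

We use the following observation twice.

**Claim.** *Let $I\cap Sp[v]=\emptyset$, and let $E(I)$ be $F_u$-rational. Let $\xi_1,\dots,\xi_k$ be a basis of $P_v$ consisting of $F_u$-variables, with $N_v(I)\subseteq\operatorname{span}\{\xi_{l+1},\dots,\xi_k\}$. If $\lambda_v=\sum_j\beta_j\xi_j$, then $\beta_1,\dots,\beta_l\in F_u$.*

*Proof.* The coordinates $\beta_j$ lie in $K_0$. Take $\xi_0=X_v$, and use a basis of $E(I)$ in $F_u^n$ as instruments. These are orthogonal to $\xi_0-\sum_j\beta_j\xi_j=\varepsilon_v$, so we have an unconditional step. The kernel of its matrix consists of the coordinate vectors of $N_v(I)$, whose first $l$ entries vanish. Hence the step yields $\beta_1,\dots,\beta_l$. ∎

**Proof of Lemma 2.** We argue by induction on the rounds. Assume that all spaces $E(I_v)$ are $F_u$-rational at the start of a round, which is trivial for the first round. We show that $E(Q)$ is $F_u$-rational for every set $Q$ that is closed in this round's graph. Since the updated sets $I_v$ are closed, this completes the induction.

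We use a second induction on $|Q|$. Let $v$ be the largest node of $Q$. Then $Q'=Q\setminus\{v\}$ is closed, so $E(Q')$ and $L=P_v\cap E(Q')$ are $F_u$-rational. Since $R_v(I_v)\subseteq Q'$, we have $N_v(I_v)\subseteq L$.

Choose a basis $\xi_1,\dots,\xi_k$ of $P_v$ in $F_u^n$ whose last $k-l$ members span $L$. By the Claim, $X_v-\sum_{j\le l}\beta_j\xi_j$ is an $F_u$-variable. It lies in $\varepsilon_v+E(Q')$, so it extends a basis of $E(Q')$ to a basis of $E(Q)$. ∎

### B.4 The property of a conditional instrument in the reduced graph

**Proof of Lemma 3.** (i) Let $b\in F_*^n$, $v\in\operatorname{supp}(b)$ and $d\in N_v$. Since $D_{v,d}b=0$, equation (3) gives $D_{v,d}\hat b_u=\hat d_u\hat b_v$. If $u\notin\operatorname{supp}(b)$, the left side is zero, so $\hat d_u=0$. Hence $R_v\subseteq\operatorname{supp}(b)$.

(ii) Let $A=Q\cup Q'$ be such a partition. We use induction on $|A|$. Let $v$ be the largest node of $A$, say $v\in Q$. The set $A\setminus\{v\}$ is closed, so $Q\setminus\{v\}$ and $Q'$ are closed. Since $Q'$ is disjoint from $Sp[v]$, equation (2) gives $Q'\subseteq I_v$.

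Let $d\in N_v$. Its support lies in $A$, and no bidirected edge joins $Q'$ to $Q$. Hence, for every $z\in Q'$,
$$0=\langle\varepsilon_z,d\rangle=\sum_{u\in Q'}\omega_{zu}\hat d_u .$$
The matrix $\Omega_{Q',Q'}$ is invertible, so $\hat d$ vanishes on $Q'$. Thus $R_v\subseteq Q$, and $Q$ is closed. ∎

**Proof of Lemma 4.** We may assume that $W$ is linearly independent. Let $\partial$ be the derivative with respect to one free parameter of $\Omega$. The objects $b,c,W,T$ do not depend on $\Omega$. Only the regression coefficients do, so $\partial a$ and $\partial s$ lie in $\operatorname{span}W$.

(i) Let $\hat W$ be the matrix with columns $\hat w$, $w\in W$. Differentiating $\hat W^\top\Omega\hat a=0$ and using $\partial a\in\operatorname{span}W$ gives
$$\partial\hat a=-M(\partial\Omega)\hat a,\qquad M=\hat W(\hat W^\top\Omega\hat W)^{-1}\hat W^\top .$$
Let $u\in A\setminus\operatorname{supp}(a)$. Row $u$ of $\hat W$ is nonzero, since otherwise $\hat b_u=\hat a_u=0$ and $u\notin A$. By Appendix A, $M_{uu}\ne0$.

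For an edge $q\leftrightarrow u$, take $\partial=\partial/\partial\omega_{qu}$. As $\hat a_u=0$, we obtain
$$0=\partial\hat a_u=-M_{uu}\hat a_q-M_{uq}\hat a_u=-M_{uu}\hat a_q .$$
Hence $q\notin\operatorname{supp}(a)$.

(ii) We have $\langle a,s\rangle=\langle a,c\rangle=0$. Both $a$ and $s$ are orthogonal to $\operatorname{span}W$, so
$$0=\partial\langle a,s\rangle=\langle\partial a,s\rangle+\langle a,\partial s\rangle+\hat a^\top(\partial\Omega)\hat s=\hat a^\top(\partial\Omega)\hat s .$$
Let $v\in\operatorname{supp}(s)$. The parameter $\omega_{vv}$ gives $\hat a_v\hat s_v=0$, so $\hat a_v=0$. For $u\leftrightarrow v$, the parameter $\omega_{uv}$ gives $\hat a_u\hat s_v+\hat a_v\hat s_u=0$, so $\hat a_u=0$. ∎

**Proof of Lemma 5.** Consider a step over $F_*$, and let $a=\operatorname{res}(b\mid W)$ be one of its instruments. The set $A$ of Lemma 4 is a union of closed sets by Lemma 3(i), so it is closed. It contains $\operatorname{supp}(a)$, and Lemmas 4(i) and 3(ii) show that $\operatorname{supp}(a)$ is closed.

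Put $c=\xi_0-\sum_j\beta_j\xi_j$ and $s=\operatorname{res}(c\mid W)$. For suitable $\gamma_w\in K$,
$$\xi_0-\sum_j\beta_j\xi_j-\sum_{w\in W}\gamma_ww\;=\;s\;=\sum_{u\in\operatorname{supp}(s)}\hat s_u\varepsilon_u .$$
Fix $v$ and $d\in N_v$, and apply $D=D_{v,d}$ to both sides. This derivation annihilates all $F_*$-variables, so (3) gives
$$-\sum_j(D\beta_j)\xi_j-\sum_{w\in W}(D\gamma_w)w=\sum_{u\in\operatorname{supp}(s)}(D\hat s_u)\varepsilon_u-\hat s_vd .$$
Now take the covariance with $a$. Three groups of terms vanish.

- We have $\langle a,w\rangle=0$ for all $w\in W$.
- We have $\langle a,\varepsilon_u\rangle=0$ for all $u\in\operatorname{supp}(s)$, by Lemma 4(ii).
- If $\hat s_v\ne0$, then the closed set $\operatorname{supp}(a)$ is disjoint from $Sp[v]$ by Lemma 4(ii). By (2), $a\in E(I_v)$, and so $\langle a,d\rangle=0$.

What remains is $\sum_j\langle a,\xi_j\rangle D\beta_j=0$. This holds for every instrument, so $(D\beta_j)_j$ is in the kernel of the matrix of the step. If the step yields $\beta_j$, every kernel vector has $j$-th entry zero, and $D\beta_j=0$. Since $v$ and $d$ were arbitrary, $\beta_j\in F_*$. ∎

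### B.5 Determining the derivable effects

**Proof of Theorem 2.** Condition 3 says that each gradient annihilates $N_v$, so it is equivalent to $f\in F_*$. Lemma 5 gives $F_u\subseteq F_c\subseteq F_*$. It remains to prove $F_*\subseteq F_u$, which we do by a change of coordinates.

Call a derivation of $K$ *neutral* if it vanishes on $F_*$. Neutral derivations form a $K$-vector space that is closed under commutators. It contains every $\partial/\partial\omega_{uv}$ and every $D_{v,d}$ with $d\in N_v$.

For $v=1,\dots,n$ in turn, we construct a basis $(\xi_{v,j})_j$ of $P_v$ and label each index $j$ as *bound* or *free*. Write $\lambda_v=\sum_j\beta_{v,j}\xi_{v,j}$. Let $B_v$ be the field generated over $\mathbb R$ by the bound coordinates $\beta_{u,j}$ with $u\le v$, and let $B_0=\mathbb R$. We require that:

- (a) every $\xi_{v,j}$ lies in $B_{v-1}^n$;
- (b) the span $L_v$ of the free $\xi_{v,j}$ contains $N_v$, and $B_v\subseteq F_u$;
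- (c) for each free $j$, the derivation $\delta_{v,j}=D_{v,\xi_{v,j}}$ is neutral.

Suppose that this has been done for all $u<v$. Let $K_{<v}$ be the field generated by $\Omega$ and the columns $\lambda_u$ with $u<v$. Let $\Delta$ consist of the derivatives with respect to the parameters of $\Omega$ and the $\delta_{u,j}$ with $u<v$ and $j$ free.

*The kernel of $\Delta$.* By (a) and induction on $u$, the field $K_{<v}$ is also generated by the parameters of $\Omega$ and the $\beta_{u,j}$ with $u<v$. There are as many of these generators as original parameters, so they are algebraically independent.

Each $\delta_{u,j}\in\Delta$ annihilates the basis vectors constructed so far, since their entries are in $F_u\subseteq F_*$. Apply it to $\lambda_t=\sum_i\beta_{t,i}\xi_{t,i}$ for $t<v$. This shows that $\delta_{u,j}\beta_{t,i}$ is $1$ if $(t,i)=(u,j)$ and $0$ otherwise. Also, $\delta_{u,j}$ annihilates $\Omega$, and the $\beta_{t,i}$ do not depend on $\Omega$. So on $K_{<v}$, the members of $\Delta$ are exactly the partial derivatives with respect to the generators other than the bound coordinates. Therefore
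$$\Delta\text{ maps }K_{<v}\text{ into itself, and its common kernel there is }B_{v-1}.\tag{4}$$

*The basis at $v$.* The matrix $(\Omega T)_{I_v,Pa(v)}$ has entries in $K_{<v}$, so $N_v$ has a basis in $K_{<v}^n$. Let $L_v\subseteq P_v$ be the span of this basis and of all its iterated derivatives under $\Delta$. Then $L_v$ is $K_{<v}$-rational and is mapped into itself by $\Delta$.

The coefficients of any $\delta\in\Delta$ do not involve $\lambda_v$, so
$$[\delta,D_{v,d}]=D_{v,\delta d}\qquad(d\in P_v).$$
It follows that $D_{v,d}$ is neutral for every $d\in L_v$.

Take the reduced echelon basis of $L_v$ as the free vectors, which gives (c). If $\xi$ is one of them and $\delta\in\Delta$, then $\delta\xi$ lies in $L_v$ and vanishes in every pivot position. So $\delta\xi=0$, and $\xi\in B_{v-1}^n$ by (4). Complete the basis of $P_v$ with unit vectors $X_p$, labelled bound. This gives (a). Lemma 2 and the Claim, applied with $I=I_v$, give (b).

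*Conclusion.* After the last node, the argument for (4) applies with $v=n+1$ and $K_{<n+1}=K$. Every $f\in F_*$ is annihilated by $\Delta$, because its members are neutral. Hence $f\in B_n\subseteq F_u$. ∎

**Proof of Corollary 1.** Derivable effects are generically identifiable by Lemma 1. If $f$ is not derivable, Theorem 2 gives $v$ and $d\in N_v$ with $D_{v,d}f\ne0$. Fix real parameter values at which $d$ and $f$ are defined and this derivative is nonzero. Almost all values have these properties.

Let $\Lambda(t)$ be $\Lambda$ with $\lambda_v$ replaced by $\lambda_v+td$, and let $\Omega(t)=(\mathrm{Id}-\Lambda(t))^\top\Sigma(\mathrm{Id}-\Lambda(t))$. This matrix is positive definite, and the new parameters give the same $\Sigma$. Only row and column $v$ of $\Omega$ change. For $u\notin Sp[v]$, the new entry is $-t\langle\varepsilon_u,d\rangle$.

If $u\in I_v$, this entry is zero by the definition of $N_v$. If $v\in I_u$, then $\operatorname{supp}(d)\subseteq R_v\subseteq I_u$ is disjoint from $Sp[u]$, and it is again zero. Thus $(\Lambda(t),\Omega(t))$ stays in the model while $f$ changes. ∎

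### B.6 The proposed identification algorithm

**Proof of Lemma 6.** For the first statement, it suffices to show that when $|I|=|P|$, the determinant is nonzero exactly if $\kappa(I^L,P)=|P|$. By the Cauchy–Binet formula,
$$\det(\Omega T)_{I,P}=\sum_{|J|=|I|}\det\Omega_{I,J}\,\det T_{J,P}.$$
The indices in any monomial of $\det\Omega_{I,J}$ form the multiset union of $I$ and $J$. Terms with different $J$ therefore cannot cancel.

By the Lindström–Gessel–Viennot lemma, $\det T_{J,P}$ is the signed sum of the weights of the vertex-disjoint path systems from $J$ to $P$. Different systems have different monomials, so it is nonzero exactly when such a system exists.

Next, $\det\Omega_{I,J}\ne0$ exactly when there is a bijection $\pi:I\to J$ with $\pi(z)\in Sp[z]$ for all $z$. Necessity is clear. Conversely, the arcs $z\to\pi(z)$ form disjoint cycles and paths. Replace every cycle by fixed points. The monomial of the resulting bijection comes from no other bijection, because each path must be traversed from its end in $I\setminus J$ to its end in $J\setminus I$.

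A bijection from $I$ to $J$ and a path system from $J$ to $P$ together form a system of disjoint paths from $I^L$ to $P$, and every such system arises in this way. This proves the first statement.

For the second, add a new node $z$ whose only edge is $z\leftrightarrow u$. Its row is $\omega_{zu}T_{u,P}$, and every path from $z^L$ to $P$ enters $u$ first. Apply the first statement to $I\cup\{z\}$. ∎

**Proof of Theorem 3.** *Correctness.* For $d\in P_v$, we have $\hat d_u=\sum_{p\in Pa(v)}T_{up}d_p$. So $u\in R_v(I)$ exactly when the row $T_{u,Pa(v)}$ is outside the row space of $(\Omega T)_{I,Pa(v)}$. By Lemma 6, Lines 1 to 3 carry out Definition 4.

By Theorem 2, $\lambda_{pv}$ is derivable exactly when $d_p=0$ for all $d\in N_v$. This means that deleting column $p$ lowers the rank, which is the test in Line 4. By (3), $T_{xy}$ is derivable exactly when $\hat d_xT_{vy}=0$ for all $v$ and all $d\in N_v$. Since $T_{vy}\ne0$ exactly for $v\in An_{\mathcal G}(y)$, this is the test in Line 5.

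*Running time.* Split each vertex of the network into an entry and an exit joined by an arc of unit capacity. The result has $O(n)$ vertices and $O(n^2)$ arcs. Keep one maximum flow for each $v$ across the rounds. Sources are only added, so there are at most $n$ successful augmentations per node in total, and one failed search per node and round.

A new source $u$ increases a maximum flow exactly when its entry can reach the sink in the residual network. One backward search therefore finds all of $R_v(I_v)$. The ancestors in $\mathcal H$ and the new sets $I_v$ take $O(n^3)$ time per round. There are at most $n^2$ rounds, so Lines 1 to 3 take $O(n^5)$ time. Line 4 needs $O(n^2)$ further flow computations of cost $O(n^3)$ each, and Line 5 takes $O(n^3)$ time.

*Computing the values.* Repeat the rounds while maintaining a basis of each $E(I_v)$ with entries in $\mathbb R(\Sigma)$, starting from the zero space. In each round, use $\Sigma$ to solve for the affine space
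$$S_v=\{\ell\in P_v:\langle a,X_v-\ell\rangle=0\text{ for all }a\in E(I_v)\}=\lambda_v+N_v(I_v).$$
For a set $Q$ that is closed in this round,
$$E(Q)=\operatorname{span}\{X_q-\ell:q\in Q,\ \ell\in S_q\},$$
because $X_q-S_q=\varepsilon_q+N_q(I_q)$ and $N_q(I_q)\subseteq E(Q)$. This gives bases for the updated spaces $E(I_v)$. In the last round, choose any $\lambda'_v\in S_v$ as column $v$ of $\Lambda'$.

The procedure consists of polynomially many Gaussian eliminations on matrices of polynomial size. It is valid at all real parameter values at which its finitely many pivots are defined and nonzero.

Finally, use the coordinates from the proof of Theorem 2. Since $\lambda'_v-\lambda_v\in N_v\subseteq L_v$, the columns $\lambda'_v$ and $\lambda_v$ have the same bound coordinates in the basis $(\xi_{v,j})_j$. Substituting these expansions into a polynomial $f$ gives a polynomial in the free coordinates with coefficients in $B_n$. If $f$ is derivable, then $f\in B_n$. The free coordinates are algebraically independent over $B_n$, so that polynomial is constant. Hence $f(\Lambda')=f(\Lambda)$. ∎
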